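# The worst-case learning exponent of regularized spectral clustering for a class of analytic kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized spectral clustering uses one kernel both to weight the graph and to penalize the output. Cao and Chen obtained a learning rate for it by assuming a source condition on the limit function. We remove this assumption and compute the worst-case exponent from the kernel alone. Let the kernel be fixed, positive and radial, with a radially nonincreasing spectral density of exponential decay rate $R\in(0,\infty]$. Let $\tau$ be the half-width of the largest strip in which its real part is positive. Over compactly supported distributions with a simple positive second eigenvalue, the supremum of the attainable exponents of $1/n$ in the squared $\mathcal L^2$ error is $\min\{1,2\tau/R\}$, even with oracle tuning. For $(1+|x-y|^2)^{-\beta}$ this equals $1$ when $\beta\le3$ and $2\sin\frac{\pi}{2\beta}$ when $\beta>3$, in every dimension. For the Gaussian kernel it is $0$. When the exponent is below $1$, the lower bounds use fixed atomic distributions and hold along a subsequence of sample sizes. They apply to every linear combination of the kernel sections at the sample points.

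*Keywords:* Regularized spectral clustering; Learning rate; Lower bound; Source condition; Runge phenomenon

## 1. Introduction

Spectral clustering divides a sample according to an eigenvector of a graph Laplacian. To cluster new points, the eigenvector must be extended to a function. One way is the Nyström formula. For smooth positive similarity functions its squared error is of order $n^{-1}$; see von Luxburg et al. [16] and Rosasco et al. [13]. Another way, due to Belkin et al. [2], is to minimize the graph energy over a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ with a penalty $\gamma\|f\|_K^2$.

Cao and Chen [3] proved the consistency of a normalized form of the second method. They assume that the limit function $f^*$ satisfies a source condition of order $\alpha\in(0,1]$ and that $\mathcal H_K$ has capacity exponent $s>0$. They obtain the squared error $O(n^{-\alpha/(2(1+s)(1+\alpha))})$. The exponent is below $1/4$, and they point out that it falls short of the rate in [16].

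Source conditions are standard in regression, where the unknown function is unrelated to the kernel; see [4,15], and [7] for noiseless data. In clustering the situation is different. The function $f^*$ is determined by the kernel and the distribution, so its regularity can be computed. When $\mathcal H_K$ is a Sobolev algebra, the argument of [13] puts $f^*$ in $\mathcal H_K$. That argument does not apply to analytic kernels such as the Gaussian, which is the example named in [3].

This paper determines how far the rate of [3] can be improved for a class of analytic radial kernels. We attach to each kernel a number $\alpha_K\in[0,1]$. For compactly supported distributions with a simple positive second eigenvalue, every exponent below $\alpha_K$ is attained, and no choice of $\gamma$ attains a larger exponent for all of them. For the inverse multiquadric $(1+|x-y|^2)^{-\beta}$, the regularized algorithm has the worst-case exponent of the Nyström method if and only if $\beta\le3$. For $\beta>3$, part of the gap noticed in [3] belongs to the algorithm itself.

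The proof rests on the fact that $f^*$ is a quotient whose denominator is the degree function. The degree function cannot vanish in a strip where the kernel has positive real part. In any wider strip, two equal clusters already give $f^*$ a pole. Kernel expansions that fit $f^*$ well on a suitable grid are then very large in a distant region, and we let that region be too rare to appear in the sample.

The closest work on this mechanism is in approximation theory. Platte and Driscoll [10] and Platte [9] studied the Runge phenomenon for Gaussians and inverse quadratics by potential theory. Yarotsky [18] compared Gaussian with polynomial interpolation, and Platte et al. [11] showed that fast convergence and stability conflict on equispaced nodes. We borrow their point of view, as well as an interpolation formula of Walsh [17]. In those papers the function to be approximated is given. Here we must locate the singularities that the clustering problem itself creates, and treat kernels whose interpolants have no closed form. Other drawbacks of analytic kernels are discussed by Karvonen and Oates [6].

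Section 2 recalls the algorithm, and Section 3 defines $\alpha_K$ and states the results. The upper bound is proved in Section 4. Section 5 constructs limit functions with poles, and Section 6 proves the main lower bound.

## 2. Regularized spectral clustering

Let $X\subset\mathbb R^d$ be compact and let $K$ be a continuous Mercer kernel with $0<K\le1$. Write $K_x=K(x,\cdot)$ and $l=\min_{X\times X}K$.

### 2.1. Spectral clustering

For a probability measure $\nu$ on $X$, set
$$S_\nu u=\int u(y)K_y\,d\nu(y),\qquad p_\nu=S_\nu1,\qquad P_\nu u=\frac{S_\nu u}{p_\nu},\qquad \langle u,v\rangle_\nu=\int uv\,p_\nu\,d\nu .$$
For this inner product, the adjoint of $S_\nu$ as a map into $\mathcal H_K$ is $h\mapsto h/p_\nu$. Hence $P_\nu=S_\nu^*S_\nu$ has the same nonzero eigenvalues as
$$\Sigma_\nu=S_\nu S_\nu^*=\int\frac{K_x\otimes K_x}{p_\nu(x)}\,d\nu(x).$$
We list them as $1=\mu_1(\nu)\ge\mu_2(\nu)\ge\cdots$, adding zeros if necessary. The clustering objective is
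$$\varepsilon_\nu(f)=\frac12\iint(f(x)-f(y))^2K(x,y)\,d\nu(x)\,d\nu(y)=\langle f,(I-P_\nu)f\rangle_\nu .$$
Since $\varepsilon_\nu(f)\ge l\min_{c\in\mathbb R}\|f-c\|_\nu^2$, we have $\mu_2(\nu)\le1-l$.

A compactly supported probability measure $\nu$ is called *admissible* if $\mu_2(\nu)>\mu_3(\nu)$. Its second eigenfunction $f_\nu$, normalized by $\|f_\nu\|_\nu=1$, is then unique up to sign. It is defined everywhere by the first of the relations
$$f_\nu=\frac{P_\nu f_\nu}{\mu_2(\nu)},\qquad \max_X|f_\nu|\le\frac{l^{-3/2}}{\mu_2(\nu)},\qquad \|p_\nu f_\nu\|_K=\mu_2(\nu)^{-1/2}.\tag{2.1}$$
The function $p_\nu f_\nu$ is a second eigenvector of $\Sigma_\nu$.

Let $\rho$ be admissible. We write $p=p_\rho$, $\mu_i=\mu_i(\rho)$, $f^*=f_\rho$ and $g=pf^*$. Let $x_1,x_2,\dots$ be independent with law $\rho$, and let $\rho_n$ be the empirical measure of $\mathbf x=\{x_i\}_{i=1}^n$. Ordinary spectral clustering with Nyström extension returns $f_{\rho_n}$.

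### 2.2. The regularized algorithm

For $\gamma>0$, the algorithm studied in [3] returns
$$f_{\mathbf x,\gamma}\in\arg\min_{f\in\mathcal A}\ \varepsilon_{\rho_n}(f)+\gamma\|f\|_K^2,\qquad \mathcal A=\{f\in\mathcal H_K:\ \langle f,1\rangle_{\rho_n}=0,\ \|f\|_{\rho_n}=1\}.$$
A minimizer exists once the sample contains two distinct points, provided $K$ is strictly positive definite, as it will be below. Every minimizer lies in $\operatorname{span}\{K_{x_i}\}_{i=1}^n$. With $\|\cdot\|_2$ the norm of $\mathcal L^2_\rho$, we measure the error by
$$\operatorname{err}(f)=\min_\pm\|f\pm f^*\|_2^2 .$$
Let $S_K$ denote $S_\rho$ as an operator on $\mathcal L^2_\rho$. The *source condition of order $\alpha$* is $f^*\in S_K^{\alpha/2}(\mathcal L^2_\rho)$.

## 3. The exponent of a kernel and main results

The following assumption is in force in the rest of the paper.

**General assumption.** $K(x,y)=k(x-y)$, where $k(x)=\int_{\mathbb R^d}e^{ix\cdot\xi}w(\xi)\,d\xi$ is positive on $\mathbb R^d$. Here $w$ is a probability density that is a nonincreasing function of $|\xi|$, and the limit
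$$R=\lim_{|\xi|\to\infty}|\xi|^{-1}\log(1/w(\xi))$$
exists in $(0,\infty]$.

The RKHS of $K$ on $\mathbb R^d$ consists of the real functions
$$f(x)=\int e^{ix\cdot\xi}\tilde f(\xi)\,d\xi\quad\text{with}\quad\|f\|_K^2=\int\frac{|\tilde f|^2}{w}\,d\xi<\infty.\tag{3.1}$$
We regard $\mathcal H_K$ as the closed span of $\{K_x\}_{x\in X}$ in this space. Projection onto $\mathcal H_K$ preserves values on $X$ and does not increase the norm. By the Cauchy–Schwarz inequality, every function (3.1) is holomorphic for $|\operatorname{Im}z|<R/2$, with
$$|f(x+iy)|\le\|f\|_K\Big(\int e^{2|y||\xi|}w(\xi)\,d\xi\Big)^{1/2}.\tag{3.2}$$
The function $k$ itself is holomorphic for $|\operatorname{Im}z|<R$.

Let $k_1(z)=k(ze_1)$ be its profile on the first axis. The spectral density of $k_1$ is a marginal of $w$. It is again monotone and has the same rate $R$, so $k_1$ satisfies the General assumption with $d=1$.

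**Definition 3.1.** Put
$$\tau=\sup\{t\in[0,R):\ \operatorname{Re}k_1(z)>0\text{ whenever }|\operatorname{Im}z|\le t\},\qquad \alpha_K=\min\Big\{1,\frac{2\tau}R\Big\}.$$

By Liouville's theorem $\tau$ is finite. Thus $\alpha_K=0$ when $R=\infty$, and in particular for the Gaussian kernel. A change of bandwidth multiplies $\tau$ and $R$ by the same factor and leaves $\alpha_K$ unchanged.

**Proposition 3.2.** *For $\beta>0$ and $d\ge1$, the kernel $(1+|x-y|^2)^{-\beta}$ satisfies the General assumption, and*
$$\alpha_K=\begin{cases}1,&\beta\le3,\\ 2\sin\dfrac{\pi}{2\beta},&\beta>3.\end{cases}$$

**Proof.** From $k(x)=\Gamma(\beta)^{-1}\int_0^\infty s^{\beta-1}e^{-s-s|x|^2}ds$ we get
$$w(\xi)=c\int_0^\infty s^{\beta-1-d/2}e^{-s-|\xi|^2/(4s)}\,ds.$$
This Bessel integral decreases in $|\xi|$ and is asymptotic to $c'|\xi|^{\beta-(d+1)/2}e^{-|\xi|}$. Hence $R=1$.

Fix $0\le y<1$. As $x$ runs through $\mathbb R$, the argument of $1+(x+iy)^2=1-y^2+x^2+2ixy$ fills the interval $[-\arcsin y,\arcsin y]$. The endpoints are reached at $x=\pm\sqrt{1-y^2}$. So $\operatorname{Re}k_1>0$ on this line exactly when $\beta\arcsin y<\pi/2$. It follows that $\tau=1$ for $\beta\le1$ and $\tau=\sin\frac\pi{2\beta}$ for $\beta>1$. Finally, $\tau\ge1/2$ if and only if $\beta\le3$. □

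Our main results are the next two theorems.

**Theorem 3.3.** *Under the General assumption, let $\rho$ be admissible, and let $\alpha=0$ or $0<\alpha<\alpha_K$. For $0<\delta<1$ and $n\ge C\log^2(2/\delta)$, with confidence at least $1-\delta$,*
$$\operatorname{err}(f_{\mathbf x,\gamma})\le C\gamma^\alpha\Big(1+\frac{\log^2(2n/\delta)}{n\gamma}\Big)\qquad\text{for all }0<\gamma\le1 .$$
*The constant $C$ depends only on $K$, $\alpha$, the diameter of $X$ and $\mu_2-\mu_3$.*

**Theorem 3.4.** *Under the General assumption, let $\alpha_K<\alpha<1$. There are a purely atomic admissible measure $\rho$ and integers $n_j\to\infty$ such that almost surely, for all large $j$,*
$$\inf\big\{\|f-f^*\|_2^2:\ f\in\operatorname{span}\{K_{x_1},\dots,K_{x_{n_j}}\}\big\}\ \ge\ n_j^{-\alpha}.$$

Theorem 3.4 covers every choice of $\gamma$. It also covers every other penalty or constraint for which the output is a kernel expansion at the sample points.

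**Corollary 3.5.** *Under the General assumption, $\alpha_K$ is the supremum of the $\alpha\ge0$ for which some choice of $\gamma$ gives $\operatorname{err}(f_{\mathbf x,\gamma})=O_P(n^{-\alpha})$ for every admissible $\rho$. The supremum is the same whether $\gamma=n^{-1}\log^2n$ or $\gamma$ may depend on $\mathbf x$ and $\rho$.*

**Proof.** Given the two theorems, it remains to exclude $\alpha>1$. Let $\rho$ give mass $1/2$ to each of two points. Then $f^*$ takes opposite values $\pm c$ there. If $q$ is the empirical frequency of one point, direct calculation gives $|\langle f^*,1\rangle_{\rho_n}|=c|2q-1|$. Every $f\in\mathcal A$ is orthogonal to $1$, so $\operatorname{err}(f)\ge c^2(2q-1)^2/2$. The central limit theorem finishes the proof. □

The same number governs the source condition.

**Theorem 3.6.** *Under the General assumption the following hold.*

(a) *If $0<\alpha<\alpha_K$, every admissible $\rho$ satisfies the source condition of order $\alpha$.*

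(b) *If $\alpha_K<\alpha\le1$, that condition fails for some admissible $\rho$ with a smooth positive density on a cube. For this $\rho$ there are $c,C>0$ such that, when $n\ge C\log^2(2/\delta)$, with confidence at least $1-\delta$,*
$$\operatorname{err}(f_{\mathbf x,\gamma})\ge c\gamma^\alpha\qquad\text{for all }0<\gamma\le1 .$$

Our kernels are smooth and positive, so the other hypotheses of [3, Theorem 3.3] hold for every admissible $\rho$. For the inverse multiquadric with $\beta\le3$, the conditional exponent below $1/4$ in [3] is replaced by any exponent below $1$, with no source condition. For $\beta=10$ the best possible exponent is $0.3128\ldots$, while the Nyström extension has error $O_P(n^{-1})$ for every admissible $\rho$ (Proposition 4.4).

## 4. An upper bound of $\operatorname{err}(f_{\mathbf x,\gamma})$

In this section $\alpha$ and the constants $C$ are as in Theorem 3.3. The value of $C$ may change from line to line.

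### 4.1. The regularization error

**Lemma 4.1.** *Let $\nu$ be a probability measure on $X$ and let $|u|\le1$. Then $P_\nu u$ is holomorphic for $|\operatorname{Im}z|<\tau$, and there*
$$|P_\nu u(x+iy)|\le\Big(\frac{\tau+|y|}{\tau-|y|}\Big)^2 .$$

**Proof.** For $z=x+iy\in\mathbb C^d$, let $\zeta^2=\sum_jz_j^2$. Then
$$2(\operatorname{Im}\zeta)^2=|\zeta^2|-\operatorname{Re}\zeta^2\le2|y|^2.$$
Since $k_1$ is even, the identity $k(z)=k_1(\zeta)$ continues analytically from $\mathbb R^d$. Hence $\operatorname{Re}k>0$ for $|y|<\tau$.

For $y\ne0$, the function $s\mapsto k(x+s\tau y/|y|)$ has positive real part in the unit disc and is real at $0$. Its Herglotz representation, evaluated at $s=i|y|/\tau$, gives
$$|k(x+iy)|\le\frac{\tau+|y|}{\tau-|y|}\,k(x),\qquad \operatorname{Re}k(x+iy)\ge\frac{\tau-|y|}{\tau+|y|}\,k(x).$$
Integrate translates of the first inequality to bound $|S_\nu u|$ from above, and translates of the second to bound $|p_\nu|$ from below. □

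**Proposition 4.2.** *For $\nu$ and $u$ as above and $0<\gamma\le1$, some $h\in\mathcal H_K$ satisfies*
$$\max_X|h-P_\nu u|^2+\gamma\|h\|_K^2\le C\gamma^\alpha .$$

**Proof.** For $\alpha=0$ take $h=0$. Otherwise $R<\infty$, and we choose $t<\min\{\tau,R/2\}$ and $r>R$ with $2t/r>\alpha$. Then $w(\xi)\ge ce^{-r|\xi|}$ for all $\xi$. Define $N\ge1$ by $\gamma=e^{-r(N-1)}$.

Take a ball of radius $\operatorname{diam}X+N$ centred in $X$. Let $\chi$ be the convolution of its indicator with the standard Gaussian density. Then $\chi$ is entire, and
$$|\chi(x+iy)|\le e^{|y|^2/2}\chi(x),\qquad\int\chi\,dx\le CN^d,\qquad\max_X|1-\chi|\le Ce^{-tN}.$$
Put $F=\chi P_\nu u$. By Lemma 4.1 we may shift the Fourier integral by $-it\xi/|\xi|$, which gives $|\tilde F(\xi)|\le CN^de^{-t|\xi|}$.

Let $h(x)=\int_{|\xi|\le N}e^{ix\cdot\xi}\tilde F(\xi)\,d\xi$. Then
$$\max_X|h-P_\nu u|\le CN^{2d}e^{-tN},\qquad\|h\|_K^2\le CN^{3d}e^{(r-2t)N}.$$
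The quantity to be estimated is thus at most $CN^{4d}e^{-2tN}\le C\gamma^\alpha$. Finally, project $h$ onto $\mathcal H_K$. □

The bound is uniform in $\nu$, so it applies to $\rho_n$ as well as to $\rho$.

### 4.2. The sample error

We use two known inequalities. Part (a) follows from Pinelis [8]; see [3, Lemma 4.3]. Part (b) is [14, Lemma 3.6], written in terms of quadratic forms.

**Lemma 4.3.** (a) *Let $\Phi$ map $X$ measurably into a separable Hilbert space, with $\|\Phi\|\le M$. With confidence $1-\delta$,*
$$\Big\|\int\Phi\,d(\rho_n-\rho)\Big\|\le\frac{4M\log(2/\delta)}{\sqrt n}.$$

(b) *There is an absolute constant $c_0$ with the following property. If $n>3$ and $c_0n^{-1}\log(n/\delta)\le\lambda\le\|S_K\|$, then with confidence $1-\delta$,*
$$\|h\|_2^2\le2\int h^2d\rho_n+\lambda\|h\|_K^2\qquad\text{for all }h\in\mathcal H_K .$$

Put $\Delta_n=\log(2/\delta)/\sqrt n$. Estimate (4.1) below is essentially known [13,16]. We give the short proof to keep track of the constants.

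**Proposition 4.4.** *If $n\ge C\log^2(2/\delta)$, then with confidence $1-\delta$ we have $\mu_2(\rho_n)-\mu_3(\rho_n)\ge(\mu_2-\mu_3)/2$ and, for a suitable sign of $f_{\rho_n}$,*
$$\max_X|f_{\rho_n}-f^*|\le C\Delta_n,\tag{4.1}$$
$$\|h\|_2^2\le C\|h\|_{\rho_n}^2+Cn^{-1}\log(2n/\delta)\|h\|_K^2\qquad\text{for all }h\in\mathcal H_K.\tag{4.2}$$

**Proof.** Since $\|S_K\|\ge l$, Lemma 4.3(b) with $\delta/5$ gives (4.2). Apply Lemma 4.3(a), also with $\delta/5$, to the four maps
$$K_x,\qquad f^*(x)K_x,\qquad f^*(x)^2p(x),\qquad K_x\otimes K_x/p(x),$$
the last in the Hilbert–Schmidt norm. As $p,p_{\rho_n}\ge l$, we obtain
$$\|\Sigma_{\rho_n}-\Sigma_\rho\|+\max_X|P_{\rho_n}f^*-\mu_2f^*|+\big|\|f^*\|_{\rho_n}^2-1\big|\le C\Delta_n .$$
The first term bounds $|\mu_i(\rho_n)-\mu_i|$ for every $i$. This gives the assertion on the gap, and it separates $\mu_2$ from all $\mu_i(\rho_n)$ with $i\ne2$.

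By the second term, the component of $f^*$ orthogonal to $f_{\rho_n}$ has $\|\cdot\|_{\rho_n}$-norm at most $C\Delta_n$. With the third term we get $\|f^*-f_{\rho_n}\|_{\rho_n}\le C\Delta_n$ for one choice of sign. Applying $P_{\rho_n}$ and using $\max_X|P_{\rho_n}u|\le l^{-3/2}\|u\|_{\rho_n}$ yields (4.1). □

### 4.3. Bounding the target function

**Proposition 4.5.** *On the event of Proposition 4.4, for all $0<\gamma\le1$,*
$$\min_\pm\|f_{\mathbf x,\gamma}\pm f_{\rho_n}\|_{\rho_n}^2+\gamma\|f_{\mathbf x,\gamma}\|_K^2\le C\gamma^\alpha .$$

**Proof.** Write $v=f_{\rho_n}$, and omit the subscript $\rho_n$ from inner products and norms. We use the projection and normalization of [3]:
$$h^\circ=h-\frac{\langle h,1\rangle}{\langle p_{\rho_n},1\rangle}\,p_{\rho_n},\qquad\bar h=\frac{h^\circ}{\|h^\circ\|}\in\mathcal A .$$
Note that $\|p_{\rho_n}\|_K\le1$ and $\langle p_{\rho_n},1\rangle\ge l^2$. We claim that for some $h\in\mathcal H_K$,
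$$\|\bar h-v\|^2+\gamma\|\bar h\|_K^2\le C\gamma^\alpha.\tag{4.3}$$

By (2.1), Proposition 4.2 provides an approximant $h$ of $v$. Since $\langle v,1\rangle=0$, it satisfies $\|h^\circ-v\|^2+\gamma\|h^\circ\|_K^2\le C_1\gamma^\alpha$. If $C_1\gamma^\alpha\le1/4$, then $\|h^\circ\|\ge1/2$ and (4.3) follows. Otherwise take $h=p_{\rho_n}v$. Then $h^\circ=p_{\rho_n}(v-c)$ for a constant $c$, so $\|h^\circ\|\ge l$. Also $\|h^\circ\|_K\le C$ by (2.1). Thus (4.3) holds in this case too.

For $f\in\mathcal A$, expansion in eigenvectors as in [3, Proposition 3.1] gives
$$\frac{\mu_2(\rho_n)-\mu_3(\rho_n)}2\min_\pm\|f\pm v\|^2\le\varepsilon_{\rho_n}(f)-\varepsilon_{\rho_n}(v)\le\|f-v\|^2 .$$
Apply the left inequality to $f_{\mathbf x,\gamma}$ and the right one to $\bar h$. The minimality of $f_{\mathbf x,\gamma}$ and (4.3) give the result. □

### 4.4. Proofs of Theorems 3.3 and 3.6(a)

**Proof of Theorem 3.3.** Let $h^*$ be the approximant of $f^*$ given by Proposition 4.2. By (4.1) and Proposition 4.5, one of the functions $h=\pm f_{\mathbf x,\gamma}-h^*$ satisfies
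$$\|h\|_{\rho_n}^2\le C(\gamma^\alpha+\Delta_n^2),\qquad\|h\|_K^2\le C\gamma^{\alpha-1}.\tag{4.4}$$
Insert these bounds in (4.2), and use $\|h^*-f^*\|_2^2\le C\gamma^\alpha$ and $\gamma^{\alpha-1}\ge1$. □

**Proof of Theorem 3.6(a).** Let $E_\gamma$ be the spectral projection of $S_K$ for the interval $[0,\gamma]$. Then $\|E_\gamma h\|_2^2\le\gamma\|h\|_K^2$ for $h\in\mathcal H_K$. Proposition 4.2 with an exponent $\alpha'\in(\alpha,\alpha_K)$ therefore gives $\|E_\gamma f^*\|_2^2\le C\gamma^{\alpha'}$. So $f^*$ is orthogonal to the kernel of $S_K$, and summation over dyadic $\gamma$ shows that $\|S_K^{-\alpha/2}f^*\|_2<\infty$. □

**Remark 4.6.** More can be said if $\rho$ has a density bounded above and below on a cube $X$. The Sobolev space $H^d(X)$ is an algebra and has a bounded reproducing kernel. Fix $0<\eta<1$. Lemma 4.3(a), Sobolev interpolation [1] and (3.2) give, with confidence $1-\delta$ and for all $h\in\mathcal H_K$,
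$$\Big|\int h^2d(\rho_n-\rho)\Big|\le C\Delta_n\|h\|_{H^d}^2\le C\Delta_n\|h\|_2^{2-2\eta}\|h\|_K^{2\eta}\le\tfrac12\|h\|_2^2+C\Delta_n^{1/\eta}\|h\|_K^2 .$$
Here $C$ also depends on $\rho$ and $\eta$. For $\gamma=n^{-\theta}$, take $\eta\le1/(2\theta)$ and use (4.4). This gives $\operatorname{err}(f_{\mathbf x,\gamma})=O_P(n^{-\min\{1,\theta\alpha\}})$.

Thus, if $0<\alpha_K<1$, all such distributions have the rate $n^{-1}$ when $\theta>1/\alpha_K$. By Theorem 3.6(b), some do not when $\theta<1/\alpha_K$. In particular, for $\alpha_K>0$ the measure in Theorem 3.4 cannot be of this kind.

## 5. Poles of the limit function

From now on $\alpha_K<1$, that is, $\tau<R/2$. Constants may depend on $\rho$.

**Lemma 5.1.** *Let $\tau<t<R/2$. There is $a>0$ with the following property. Let $X$ be a compact set containing $\pm ae_1$, and let $\rho_0=\frac12(\delta_{ae_1}+\delta_{-ae_1})$. Then every probability measure $\rho$ on $X$ in some weak neighbourhood of $\rho_0$ is admissible, and*
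$$p(\zeta e_1)=0\ne g(\zeta e_1)\quad\text{for some }\zeta\text{ with }|\zeta|<t,\ \operatorname{Im}\zeta>0 .$$

**Proof.** By the definition of $\tau$ and the open mapping theorem, $\operatorname{Re}k_1$ is negative somewhere in the strip $|\operatorname{Im}z|<t$. The strip stays connected when the zeros of $k_1$ are removed, and $k_1(0)=1$. Hence it contains a point $a+iy$ at which $k_1$ is purely imaginary and nonzero. Since $k_1$ is positive on both axes, symmetry lets us take $a,y>0$.

The nonzero eigenvalues of $P_{\rho_0}$ are $1$ and $(1-k_1(2a))/(1+k_1(2a))\in(0,1)$. So $\rho_0$ is admissible, and its functions $p_0$, $g_0$ are
$$p_0(ze_1)=\tfrac12\big(k_1(z-a)+k_1(z+a)\big),\qquad g_0(ze_1)=c\big(k_1(z-a)-k_1(z+a)\big)$$
with $c\ne0$. As $k_1(iy-a)=\overline{k_1(iy+a)}$, we get $p_0(iye_1)=0\ne g_0(iye_1)$.

Now let $\rho\to\rho_0$ weakly. The map $x\mapsto K_x$ is continuous on the compact set $X$. Hence $p\to p_0$ in $\mathcal H_K$ and $\Sigma_\rho\to\Sigma_{\rho_0}$ in norm. It follows that $\rho$ is eventually admissible and that, with suitable signs, $g\to g_0$ in $\mathcal H_K$. By (3.2), both functions converge uniformly on $\{ze_1:|z|\le t\}$. Hurwitz's theorem gives zeros of $p(ze_1)$ tending to $iy$, and eventually $g(ze_1)$ is nonzero at them. □

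We shall use the two-constants theorem [12, Section 4.3]. Suppose $H$ is holomorphic in a plane domain and $|H|\le M$. Suppose also that $|H|\le M'\le M$ on a boundary set whose harmonic measure at $\zeta$ is at least $\omega$. Then $|H(\zeta)|\le(M')^\omega M^{1-\omega}$.

We also need to pass from mean square to uniform bounds. Let $Q\subset\mathbb R^d$ be a closed cube and $W$ a complex neighbourhood of it. For $H$ holomorphic in $W$ and $0<\eta<1$,
$$\max_Q|H|\le C_\eta\|H\|_{L^2(Q,dx)}^{1-\eta}\big(\sup_W|H|\big)^\eta.\tag{5.1}$$
Indeed, $\max_Q|H|\le C\|H\|_{H^d}\le C\|H\|_{L^2}^{1-d/s}\|H\|_{H^s}^{d/s}$ for every integer $s>d$ [1], and Cauchy's estimates bound $\|H\|_{H^s}$.

**Proposition 5.2.** *Let $\alpha_K<\sigma<1$. There are an admissible $\rho$ with a smooth positive density on a cube and a constant $c>0$ such that*
$$\|f-f^*\|_2^{1-\sigma}(1+\|f\|_K)^\sigma\ge c\qquad\text{for all }f\in\mathcal H_K .$$

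**Proof.** Choose $\tau<t<b<R/2$ with $t/b<\sigma$. Choose $\eta>0$ so small that $\omega=1-t/b-\eta$ satisfies $(1-\eta)\omega\ge1-\sigma$. Let $a$ be given by Lemma 5.1.

In the strip $0<\operatorname{Im}z<b$, the real axis has harmonic measure $1-\operatorname{Im}z/b$. For large $L>a$, the segment $[-L,L]$ therefore has harmonic measure at least $\omega$ at all points of the strip with $|z|<t$. Take a smooth positive density on $X=[-L,L]^d$ to which Lemma 5.1 applies, and let $\zeta$ be the resulting point.

Put $M=1+\|f\|_K$ and $s=\|f-f^*\|_2/M$, so that $s\le C$. The function $H=pf-g$ is bounded by $CM$ for $|\operatorname{Im}z|\le b$, by (3.2). On $X$ it equals $p(f-f^*)$, so (5.1) gives $\max_X|H|\le CMs^{1-\eta}$. By the two-constants theorem,
$$0<|g(\zeta e_1)|=|H(\zeta e_1)|\le CMs^{(1-\eta)\omega}\le CMs^{1-\sigma}.\qquad\square$$

**Proof of Theorem 3.6(b).** Choose $\sigma\in(\alpha_K,\alpha)$ and an exponent $\alpha_1$ allowed in Theorem 3.3, both so close to $\alpha_K$ that $(1-\alpha_1)\sigma/(1-\sigma)\le\alpha$. Take $\rho$ from Proposition 5.2.

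Suppose the source condition of order $\alpha$ holds. Then for each $\gamma\le1$ some $f\in\mathcal H_K$ satisfies $\|f-f^*\|_2^2+\gamma\|f\|_K^2\le C\gamma^\alpha$ [4, Proposition 8.5]. Proposition 5.2 gives $c\le C\gamma^{(\alpha-\sigma)/2}$, which is false for small $\gamma$.

For the last assertion, Proposition 4.5 gives $\|f_{\mathbf x,\gamma}\|_K^2\le C\gamma^{\alpha_1-1}$. Applying Proposition 5.2 to $\pm f_{\mathbf x,\gamma}$, we obtain
$$\operatorname{err}(f_{\mathbf x,\gamma})\ge c\gamma^{(1-\alpha_1)\sigma/(1-\sigma)}\ge c\gamma^\alpha.\qquad\square$$

## 6. Proof of Theorem 3.4

The measure $\rho$ will be carried by the first coordinate axis. We may therefore replace $k$ by $k_1$ and assume $d=1$. Fix $\sigma\in(\alpha_K,\alpha)$ and $t\in(\tau,R/2)$ with $2t/R<\sigma$. After a dilation, the number $a$ of Lemma 5.1 equals $1$.

Given integers $1\le L<D$, put $J=[D,D+1]$. We consider node sets
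$$Z_m=\big(m^{-1}\mathbb Z\cap[-L,L]\big)\cup Y_m,\qquad Y_m\subset m^{-1}\mathbb Z\cap J,\quad\#Y_m\le\log m.\tag{6.1}$$
Let $I_mu$ be the element of $V_m=\operatorname{span}\{K_x:x\in Z_m\}$ that agrees with $u$ on $Z_m$. It has the least norm among all interpolants of the form (3.1).

**Proposition 6.1.** *There are $L$, $D$, a number $\Lambda>0$, a complex neighbourhood $W$ of $J$ and an infinite set $\mathcal M$ of powers of two with the following properties. They hold for any choice of the sets $Y_m$, as $m\to\infty$ in $\mathcal M$.*

(a) *Uniformly in $u$, $\ \sup_W|I_mu|\le e^{(\Lambda+o(1))m}\max_{Z_m}|u|$.*

(b) *If $\rho$ is admissible and $f^*=g/p$ has a pole in the disc $|z|<t$, then eventually*
$$\max_J|I_mf^*-f^*|\ge e^{(1-\sigma)\Lambda m}.$$

### 6.1. Proof of Proposition 6.1 when $R<\infty$

Let $\mathcal S=\{|\operatorname{Im}z|<R/2\}$ and $\Lambda=\pi R/2$, and let $\mathcal M$ consist of all powers of two. Put
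$$G(z)=-\log\Big|\tanh\frac{\pi z}{2R}\Big|,\qquad U(z)=\int_{-L}^LG(z-x)\,dx .$$
Here $G$ is the Green function of $\mathcal S$ with pole at $0$. The potential $U$ is continuous and positive in $\mathcal S$, and it tends to $0$ at the boundary and at infinity. Integrating $\Delta G=-2\pi\delta_0$ in the real direction gives
$$\int_{\mathbb R}G(x+iy)\,dx=\Lambda-\pi|y| .$$
Choose $\eta>0$ with $\pi t+2\eta<\sigma\Lambda$. Choose $L$ so that $U\ge\Lambda-\pi t-\eta$ for $|z|\le t$. Then choose $D$ so that $U\le\eta$ on $J$.

To prove (a), write $I_mu=\sum_{x\in Z_m}c_xK_x$. Orthogonality of the exponentials on $[-\pi m,\pi m]$ gives
$$\sum_xc_xu(x)=\|I_mu\|_K^2=\int\Big|\sum_xc_xe^{-ix\xi}\Big|^2w(\xi)\,d\xi\ge2\pi m\,w(\pi m)\sum_xc_x^2 .$$
By the Cauchy–Schwarz inequality, $\|I_mu\|_K^2\le\sum_xu(x)^2/(2\pi m\,w(\pi m))$. Since $w(\pi m)=e^{-(2\Lambda+o(1))m}$, (3.2) yields (a) with $W=\{|\operatorname{Im}z|<R/4\}$.

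We turn to (b). The function $f^*$ is meromorphic in $\mathcal S$ and has no real poles. Each set $\{U\ge c\}$ with $c>0$ is compact in $\mathcal S$. Hence $U$ attains its maximum $U^*$ over the poles at some pole $\zeta$, and by symmetry we may take $\operatorname{Im}\zeta>0$. By hypothesis, $U^*\ge\Lambda-\pi t-\eta$. We first show that
$$\|I_mf^*\|_K\le e^{(U^*+o(1))m}.\tag{6.2}$$

Fix $\epsilon>0$. Take an open rectangle that is relatively compact in $\mathcal S$, contains $[-L,D+1]$ and has no pole on its boundary. Remove small disjoint closed discs around the poles inside it, and call the result $\Omega$. If the rectangle is large and the discs are small, then $[-L,D+1]\subset\Omega$ and $U<U^*+\epsilon$ on $\partial\Omega$.

For $b>R/2$, the product
$$B(z)=\prod_{x\in Z_m}\tanh\frac{\pi(z-x)}{4b}$$
is bounded by $1$ for $|\operatorname{Im}z|\le b$. On $\partial\Omega$, the function $-m^{-1}\log|B|$ is a Riemann sum plus an $O(m^{-1}\log m)$ contribution from $Y_m$. It converges uniformly, and its limit tends uniformly to $U$ as $b\downarrow R/2$. We can therefore fix $b>R/2$ such that $|B|\ge e^{-(U^*+\epsilon)m}$ on $\partial\Omega$ for large $m$.

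Following Walsh [17], set
$$F(z)=\frac{e^{-z^2}}{2\pi i}\int_{\partial\Omega}\frac{B(s)-B(z)}{s-z}\,\frac{e^{s^2}f^*(s)}{B(s)}\,ds .$$
By Cauchy's formula, $F=f^*$ on $Z_m$. The difference quotient is bounded independently of $m$ for $s\in\partial\Omega$ and $|\operatorname{Im}z|\le b$, because $|B|\le1$ and $\partial\Omega$ stays away from the edges of that strip. Thus
$$|F(x+iy)|\le Ce^{-x^2}e^{(U^*+\epsilon)m},\qquad|y|\le b .$$
A contour shift gives $|\tilde F(\xi)|\le Ce^{-b|\xi|}e^{(U^*+\epsilon)m}$. As $2b>R$, (3.1) shows that the interpolant $\operatorname{Re}F|_{\mathbb R}$ has norm at most $Ce^{(U^*+\epsilon)m}$. This proves (6.2).

Cancelling a power of $z-\zeta$, write $f^*=g_1/p_1$ with $g_1,p_1$ holomorphic in $\mathcal S$ and $p_1(\zeta)=0\ne g_1(\zeta)$. Put
$$B_0(z)=\prod_{x\in Z_m\setminus Y_m}\tanh\frac{\pi(z-x)}{2R},\qquad H_m=\frac{p_1I_mf^*-g_1}{B_0}.$$
The numerator vanishes at the nodes, so $H_m$ is holomorphic in $\mathcal S$. Also $-m^{-1}\log|B_0|\to U$ locally uniformly in $\mathcal S\setminus[-L,L]$.

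Every compact subset of $\mathcal S$ lies in a relatively compact rectangle on whose boundary $U$ is as small as we wish. By (3.2), (6.2) and the maximum principle, $|H_m|\le e^{(U^*+o(1))m}$ on each compact subset. At $\zeta$ this order is attained:
$$|H_m(\zeta)|=|g_1(\zeta)|/|B_0(\zeta)|=e^{(U^*+o(1))m}.$$
Apply the two-constants theorem in a fixed rectangle that contains $\zeta$ and has $J$ on its lower side. The harmonic measure of $J$ is a positive constant, so $\max_J|H_m|\ge e^{(U^*-o(1))m}$. Since $U\le\eta$ on $J$,
$$\max_J|I_mf^*-f^*|\ge e^{(U^*-\eta-o(1))m}.$$
Finally, $U^*-\eta\ge\Lambda-\pi t-2\eta>(1-\sigma)\Lambda$, which proves (b). □

### 6.2. Proof of Proposition 6.1 when $R=\infty$

Take $L=1$. We show that $I_m$ behaves like polynomial interpolation, up to factors $A^m$ with $A$ independent of $D$. Below, $A_1,A_2,A_3\ge1$ are absolute constants. All estimates hold for $m$ sufficiently large, and the threshold may depend on $D$.

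For each large integer $r$, the number
$$\Xi=\sup\{\xi>0:\ w(\xi)\ge e^{-r\xi}\}$$
is finite, and it is bounded away from $0$ as $r\to\infty$. Let $m$ be the power of two with $m\le r\Xi<2m$. Let $\mathcal M$ be the set of these $m$, and attach one such $r$ to each $m\in\mathcal M$. Then $\mathcal M$ is infinite, and $r\to\infty$ with $m$.

By monotonicity, $w\ge e^{-2m}$ on $(-\Xi,\Xi)$. Moreover $\int e^{r|\xi|/2}w\,d\xi\le e^m+4/r\le e^{2m}$. So (3.2) gives
$$|f(z)|\le e^m\|f\|_K,\qquad|z|\le r/4.\tag{6.3}$$

Let $M=\#Z_m\le3m$, and fix $x\in Z_m$. We have $\prod_{x'\ne x}|x-x'|\ge e^{-2m}$, where $x'$ runs over the other nodes. Indeed, the product is at least $(m!)^2m^{-2m}$ if $x\in[-1,1]$, and at least $m^{-\log m}$ if $x\in Y_m$. The function
$$\psi(z)=\frac{\sin(\Xi(z-x)/2)}{\Xi(z-x)/2}\prod_{x'\ne x}\frac{\sin\big((z-x')/(6r)\big)}{\sin\big((x-x')/(6r)\big)}$$
equals $1$ at $x$ and $0$ at the other nodes. Its spectrum lies in $[-\Xi,\Xi]$, since $M/(6r)\le\Xi/2$. Its $L^2(\mathbb R)$ norm is at most $C(12r)^{M-1}e^{2m}$. By (3.1) and minimality, the cardinal function $\ell_x=I_m\mathbf 1_{\{x\}}$ satisfies
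$$\|\ell_x\|_K\le\|\psi\|_K\le A_1^mr^{M-1}.$$

The quotient $\ell_x(z)/\prod_{x'\ne x}(z-x')$ is entire. On the circle $|z|=r/4$ its denominator has modulus at least $(r/8)^{M-1}$. By (6.3) and the maximum principle, the quotient is bounded by $A_2^m$ in the disc. Summing over $x$, we obtain for every fixed $T$
$$|I_mu(z)|\le A_3^m(1+|z|)^{2m}\max_{Z_m}|u|,\qquad|z|\le T.\tag{6.4}$$
This gives (a) with $W=\{z:\operatorname{dist}(z,J)<1\}$ and $e^\Lambda=A_3(D+3)^2$.

For (b), let $\zeta$ be a pole with $|\zeta|<t$. Write $f^*=g_1/p_1$ with $g_1,p_1$ entire and $p_1(\zeta)=0\ne g_1(\zeta)$. The function
$$H_m(z)=\frac{p_1(z)I_mf^*(z)-g_1(z)}{\prod_{|j|\le m}(z-j/m)}$$
is entire, and $|H_m(\zeta)|\ge c(1+t)^{-2m}$.

The harmonic measure of $J$ at $\zeta$ in $\{|z|<T\}\setminus J$ tends to $1$ as $T\to\infty$. Fix $T>\max\{t,D+2\}$ for which it is at least $1/2$. By (6.4), $|H_m|\le(5A_3)^m$ on $|z|=T$, and hence in the disc. The two-constants theorem gives $|H_m(\zeta)|^2\le(5A_3)^m\max_J|H_m|$. Therefore
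$$\max_J|I_mf^*-f^*|\ge c\Big(\frac{(D-1)^2}{5A_3(1+t)^4}\Big)^m .$$
The base exceeds $e^{(1-\sigma)\Lambda}=(A_3(D+3)^2)^{1-\sigma}$ once $D$ is large in terms of $t$ and $\sigma$. This proves (b). □

### 6.3. Construction of the distribution

We combine infinitely many scales with rapidly decreasing masses, a familiar device in lower bounds for a fixed distribution [5, Chapter 7].

Choose $m_1<m_2<\cdots$ in $\mathcal M$ with $m_1\ge2$ and $\log m_{j+1}\ge m_j^2$. For $j\ge2$ put
$$q_j=e^{-2\Lambda m_{j-1}},\qquad E_j=\begin{cases}m_j^{-1}\mathbb Z\cap[-L,L],&j\text{ odd},\\ m_j^{-1}\mathbb Z\cap J,&j\text{ even}.\end{cases}$$
Let $\nu_j$ be the uniform probability measure on $E_j$, and define
$$\rho=\Big(1-\sum_{j\ge2}q_j\Big)\frac{\delta_1+\delta_{-1}}2+\sum_{j\ge2}q_j\nu_j .$$
If $m_1$ is large, Lemma 5.1 applies with $X=[-L,D+1]$. Thus $\rho$ is admissible, and $f^*$ has a pole in $|z|<t$.

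Let $j\ge3$ be odd and write $m=m_j$. The set $Z_m=E_j\cup E_{j-1}$ has the form (6.1). It contains $\pm1$ and every $E_i$ with $i\le j$, because the grids are dyadic. Each of its points has mass at least $q_j/(2Lm+1)=e^{-o(m)}$. For large $j$, its complement has mass at most $2e^{-2\Lambda m}$. Put
$$n_j=\lfloor j^{-2}e^{2\Lambda m}\rfloor=e^{(2\Lambda+o(1))m}.$$
The probability that one of $x_1,\dots,x_{n_j}$ lies outside $Z_m$ is at most $2/j^2$. By the Borel–Cantelli lemma, almost surely $\operatorname{span}\{K_{x_i}\}_{i\le n_j}\subset V_m$ for all large odd $j$.

It remains to bound $s=\|f-f^*\|_2$ from below, uniformly in $f\in V_m$. The lower bound on the masses gives $\max_{Z_m}|f-f^*|\le e^{o(m)}s$. Since $f-I_mf^*=I_m(f-f^*)$, Proposition 6.1(a) yields
$$\max_J|f-I_mf^*|\le e^{(\Lambda+o(1))m}s .$$
Also $\rho\ge e^{-2\Lambda m}\nu_{j+1}$, so $\|f-f^*\|_{L^2(\nu_{j+1})}\le e^{\Lambda m}s$. Hence the function $\varphi=I_mf^*-f^*$, which does not depend on $f$, satisfies
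$$\|\varphi\|_{L^2(\nu_{j+1})}\le e^{(\Lambda+o(1))m}s.\tag{6.5}$$

By Proposition 6.1(a), $\varphi$ is holomorphic and bounded by $e^{O(m)}$ in a fixed neighbourhood of $J$. Proposition 6.1(b) and (5.1), with $\eta$ arbitrarily small, therefore give
$$\|\varphi\|_{L^2(J,dx)}\ge e^{((1-\sigma)\Lambda-o(1))m}.$$
By Cauchy's estimates, $\int\varphi^2d\nu_{j+1}$ differs from $\int_J\varphi^2dx$ by at most $e^{O(m)}/m_{j+1}$, which tends to $0$. So the same lower bound holds for the left side of (6.5). We conclude that
$$s^2\ge e^{-(2\sigma\Lambda+o(1))m}=n_j^{-\sigma-o(1)}.$$
Since $\sigma<\alpha$, Theorem 3.4 follows, with the sequence $n_j$ taken over odd $j$. □

We have determined the worst-case exponent for a fixed kernel satisfying the General assumption and for a partition into two clusters. The endpoint $\alpha=\alpha_K>0$ is not decided here. As in [3], the error is that of the function in $\mathcal L^2_\rho$, and our lower bounds do not concern the probability of assigning a new point to the wrong cluster. Whether that probability also has an exponent determined by the kernel is left open.
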